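# Inference for Regression-Discontinuity Designs without Choosing a Polynomial Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard bias corrections in nonparametric regression, including bootstrap prepivoting, are tuned to an order of smoothness. We ask whether one confidence interval can serve all orders at once. For every β, it should be valid over the largest class with bounded β-th derivative on which an interval of comparable length can be valid. We settle this question for equal-tailed intervals of fixed length in the Gaussian white noise model. At an interior point, a linear interval suffices. At a boundary point, and hence at a regression-discontinuity cutoff, no linear interval does. We prove a sharp inequality which forces the bias constants of all orders to share one variance budget. It implies that serving the first p orders lengthens the best linear interval by a factor asymptotic to $(e^{-1}\log p)^{1/2}$. We then construct a nonlinear interval, centered at the min–max of a symmetric array of bootstrap-corrected estimates, which serves all orders at a bounded cost. The smallest possible cost tends to $\sqrt2$ as the lowest order considered grows. The construction extends to sharp designs with a random running variable and heteroskedastic errors, for any fixed number of orders and with constants that do not depend on that number.

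**Keywords:** Regression-discontinuity; Bootstrap; Prepivoting; Honest confidence intervals; Polynomial order; Boundary kernels.

## 1 Introduction

A researcher who reports a confidence interval in a regression-discontinuity (RD) design makes two choices. The bandwidth determines how long the interval is. The polynomial order, together with the bias correction, determines which kind of smoothness makes it valid. The second choice is contested; see Gelman and Imbens (2019) and Pei et al. (2022). Robust bias correction (RBC), due to Calonico et al. (2014, 2018), effectively raises the order. Bias-aware methods ask the researcher to name a derivative and to bound it (Armstrong and Kolesár, 2018, 2020; Imbens and Wager, 2019). Once this is done, intervals centered at linear estimators are nearly optimal (Donoho, 1994).

Cavaliere, Gonçalves, Nielsen and Zanelli (2026), hereafter CGNZ, obtain bias corrections from the bootstrap by means of Beran's (1987) prepivoting. Each bootstrap data-generating process (DGP) induces its own correction. A DGP that smooths the data at every design point gives intervals about 17% shorter than RBC at the same bandwidth. The gain is the same at interior and boundary points, although the boundary requires a modified statistic.

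This raises the question of where such improvements end. Any interval can be shortened by enlarging its bandwidth, so corrections should be compared at equal length, by the sets of regression functions on which they are valid. The ideal would be one interval that is valid on every smoothness class on which some interval of comparable length is valid. The researcher would then choose a length and nothing else, and no later correction could improve on it by more than a constant factor.

We show that this ideal can be attained, and that at a cutoff it requires a nonlinear method. Our results concern equal-tailed intervals of fixed length and classes defined by a bound on one derivative. They are proved in the white noise model, and they have three parts.

First, we prove a conservation law for boundary kernels: a sum of inverse bias constants over all orders is at most $\pi e/2$ times the variance. Hence the efficiency of every boundary kernel tends to zero as the order grows. This covers RBC and every prepivoted interval built from linear smoothers with nonrandom tuning, whether modified, iterated or neither. Nothing of the kind happens at interior points.

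Second, we construct an interval that escapes the law. If the bootstrap DGP is fitted by one-sided smoothing, the estimator and the DGP enter the corrected estimate symmetrically. The corrected estimate is then accurate whenever either of them suits the regression function. We take the min–max of these estimates over all pairs of orders. The resulting interval is within a constant factor of the shortest one for every order simultaneously.

Third, we find the exact cost of not knowing the order. No interval can serve infinitely many orders at a cost in length below $\sqrt2$. The min–max interval attains this bound in the limit of high orders.

The closest earlier work is as follows. At interior points, kernels with a flat Fourier transform near the origin are known to suit all orders (Devroye, 1992; Politis and Romano, 1999), and our interior result only restates that fact in the present criterion. Cai and Low (2004) and Juditsky and Nemirovski (2020) study linear functionals over finite unions of convex sets, where linear estimators can be suboptimal. Their general guarantees deteriorate with the number of sets. We borrow the min–max aggregation of pairwise estimates from Juditsky and Nemirovski. What is new is that, for smoothness classes at a boundary, infinitely many sets have a bounded and exactly identifiable limiting cost, whereas the cost for linear methods is infinite. The conservation law is a quantitative relative of the Denjoy–Carleman theorem (Carleman, 1926) and of Bode's (1945) integral, and we use filters due to Butterworth (1930). There is no conflict with Low (1997), since the length of our interval is chosen by the researcher and does not adapt to the data.

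The paper proceeds as follows. Section 2 formalizes the question and relates it to prepivoting. Section 3 contains the main results. Section 4 treats the sharp RD design with random sampling, and Section 5 concludes. All proofs are in the Appendix.

**Notation**

The standard Gaussian cdf is $\Phi$. We fix $\alpha\in(0,1)$ and let $z:=\Phi^{-1}(1-\alpha/2)$. The $L^2$ and $L^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\mathbb N_q:=\{q,q+1,\dots\}$, $\mathbb N:=\mathbb N_1$ and $u_+:=\max(u,0)$. The letters $s$ and $\omega$ denote a complex argument and a real frequency. The constant $C$ may change from line to line.

## 2 Prepivoting and the Order of Smoothness

We consider inference on $\theta:=g(0)$ in the model
$$dY(x)=g(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad x\in\mathbb X, \tag{2.1}$$
where $W$ is a Brownian motion. The *interior* case is $\mathbb X=\mathbb R$ and the *boundary* case is $\mathbb X=[0,\infty)$. A sharp RD design reduces to the boundary case by subtracting the reflected left side from the right side.

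For $\beta\in\mathbb N$, let $\mathcal F_\beta(M)$ be the set of functions on $\mathbb X$ whose $(\beta-1)$-th derivative is Lipschitz with constant $M$. An interval $[L,U]$ has *half-length* $\ell$ if $U-L\le2\ell$ always. It is *honest* over a class $\mathcal F$ if
$$\mathbb P_g(L>\theta)\le\alpha/2\quad\text{and}\quad\mathbb P_g(U<\theta)\le\alpha/2\qquad\text{for all }g\in\mathcal F .$$
Let $M_\beta(\ell)$ be the supremum of those $M$ for which some interval of half-length $\ell$ is honest over $\mathcal F_\beta(M)$. This is what a researcher who commits to the order $\beta$ can achieve. For a set of orders $\mathcal P\subset\mathbb N$, we define the *price*
$$\Pi(\mathcal P):=\inf\Big\{\lambda:\ \text{some interval of half-length }\lambda\ell\text{ is honest over }\bigcup_{\beta\in\mathcal P}\mathcal F_\beta(M_\beta(\ell))\Big\}.$$

The price does not depend on $n$, $\sigma$ or $\ell$. To see this, take a bandwidth $h>0$ and let $\nu:=\sigma/\sqrt{nh}$. Writing $g(x)=\nu\bar g(x/h)$ turns (2.1) into the same model for $\bar g$ with unit noise. It divides lengths by $\nu$ and maps $\mathcal F_\beta(M)$ onto $\mathcal F_\beta(Mh^\beta/\nu)$. We choose $h$ so that $\ell=z\nu$. Until Section 4 we therefore take unit noise and $\ell=z$, and we write $M_\beta:=M_\beta(z)$.

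The same substitution shows that, for any radii $A_\beta$ and any $t>0$,
$$\text{half-length }\ell\text{ suffices for }\bigcup_\beta\mathcal F_\beta(A_\beta)\ \Longrightarrow\ \text{half-length }t\ell\text{ suffices for }\bigcup_\beta\mathcal F_\beta(t^{2\beta+1}A_\beta). \tag{2.2}$$
We show below that $0<M_\beta<\infty$, so (2.2) gives $\Pi(\mathcal P)\ge1$.

An interval is *linear* if it has the form $\int w\,dY\pm\ell$ for a nonrandom kernel $w\in L^2(\mathbb X)$. Its bias constants are
$$B_\beta(w):=\sup_{g\in\mathcal F_\beta(1)}\Big|\int wg-g(0)\Big|,$$
with $B_\beta(w):=\infty$ if one of these integrals does not converge absolutely. The interval is honest over $\mathcal F_\beta(M)$ if and only if
$$\ell\ge MB_\beta(w)+z\|w\|. \tag{2.3}$$
We write $\Pi_{\rm lin}(\mathcal P)$ for the price when only linear intervals are allowed.

Prepivoting produces linear intervals. Suppose that the estimator is $\int w_1\,dY$ and that the bootstrap DGP has a regression function $\tilde g$ which is linear in $Y$. The bootstrap bias is $\hat B=\int w_1\tilde g-\tilde g(0)$. CGNZ show that the prepivoted interval is centered at $\int w_1\,dY-\hat B$, and their boundary modification multiplies $\hat B$ by a known constant. In both cases the center is linear in $Y$.

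One choice of $\tilde g$ is central to what follows. At the boundary, let
$$\tilde g(x):=\int_0^\infty w_2(u)\,dY(x+u),$$
so that the DGP is fitted at each point from the data to its right only. The corrected estimate then has the kernel $w_1+w_2-w_1*w_2$, a one-sided form of twicing (Stuetzle and Mittal, 1979). Define the *error function* of a kernel by
$$E_w(s):=1-\int_0^\infty w(x)e^{-sx}\,dx .$$
The error function of the corrected estimate is the product
$$E_{w_1}(s)\,E_{w_2}(s). \tag{2.4}$$
Thus the estimator and the bootstrap DGP can be exchanged without changing the result, and a component of $g$ that either of them reproduces causes no bias.

## 3 Main Results

Section 3.1 gives the benchmarks. Section 3.2 treats linear intervals at the boundary, Section 3.3 introduces the min–max bootstrap, and Section 3.4 establishes its efficiency.

### 3.1 Benchmarks

Throughout, let
$$a_\beta:=\sin\frac{\pi}{2\beta}\in\Big[\frac1\beta,\frac{\pi}{2\beta}\Big],\qquad R_\beta:=z\,a_\beta^{\beta+1}.$$

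**Proposition 3.1.** *In the boundary case, for every $v\in(0,1)$ there is $c_v>0$ such that*
$$c_v(va_\beta)^\beta\le M_\beta\le R_\beta\qquad\text{for all }\beta\in\mathbb N.$$
*In particular, $\beta M_\beta^{1/\beta}\to\pi/2$.*

**Proposition 3.2.** *In the interior case, $0<M_\beta\le z\pi^\beta$ for all $\beta$. Moreover, $\Pi_{\rm lin}(\mathbb N)<\infty$, and $\Pi_{\rm lin}(\mathbb N_q)\to1$ as $q\to\infty$.*

At an interior point, therefore, one kernel serves all orders, and ignorance about a high order is asymptotically free. The rest of this section concerns the boundary case.

### 3.2 Linear intervals

**Theorem 3.1.** *Let $w\in L^2[0,\infty)$ and $r_\beta:=(\sqrt e\,B_\beta(w))^{-1/\beta}$, with $r_\beta:=0$ if $B_\beta(w)=\infty$. Then:*

*(i) $\beta r_\beta\le\frac\pi2\|w\|^2$ for every $\beta$, and $\beta r_\beta\to0$ as $\beta\to\infty$;*

*(ii) the following inequality holds, and its constant cannot be lowered:*
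$$\sum_{\beta=1}^\infty r_\beta\le\frac{\pi e}{2}\,\|w\|^2. \tag{3.1}$$

**Remark 3.1.** Let $\mathcal K_\beta(w):=\|w\|^2B_\beta(w)^{1/\beta}$, which does not depend on the bandwidth. By (2.3), the shortest honest interval over $\mathcal F_\beta(M)$ that uses a rescaling of $w$ has length proportional to $(\mathcal K_\beta(w)/n)^{\beta/(2\beta+1)}$. The efficiency of $w$ among kernels, in terms of sample size, is therefore
$$\mathrm{eff}_\beta(w):=\inf_{w'}\mathcal K_\beta(w')/\mathcal K_\beta(w).$$
The kernels in the proof of Proposition 3.1 show that $\inf_{w'}\mathcal K_\beta(w')\le C\beta$. Theorem 3.1 then gives $\mathrm{eff}_\beta(w)\to0$ and $\sum_\beta\mathrm{eff}_\beta(w)/\beta\le C$, with an absolute constant $C$. This holds even though the bandwidth is chosen separately for each order.

**Remark 3.2.** The bound is informative at low orders too. Local linear RBC with the triangular kernel and equal bandwidths has $w(u)=12(1-u)(1-5u+5u^2)$ on $[0,1]$. Here $\|w\|^2=72/7$ and $B_3(w)=1/210$, so $\mathcal K_3(w)\approx1.730$. By Theorem 3.1(i), every kernel has $\mathcal K_3\ge(6/\pi)e^{-1/6}\approx1.617$. Hence, under a bound on the third derivative and with each method at its best bandwidth, no linear correction shortens the honest RBC interval by more than 3%. This agrees with the high efficiency of local polynomials found by Armstrong and Kolesár (2020). It does not contradict CGNZ, who compare variances at a common bandwidth.

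**Theorem 3.2.** *In the boundary case, $\Pi_{\rm lin}(\mathcal P)=\infty$ for every infinite $\mathcal P\subset\mathbb N$. Moreover,*
$$\Pi_{\rm lin}(\{1,\dots,p\})=(1+o(1))\Big(\frac{\log p}{e}\Big)^{1/2}\qquad\text{as }p\to\infty .$$

### 3.3 The min–max bootstrap

The *Butterworth filter* of order $\beta$ and corner frequency $b>0$ is
$$E_{\beta,b}(s):=\prod_{k=1}^{\beta}\frac{s}{s+b\exp\{\mathrm i\pi(2k-\beta-1)/(2\beta)\}},\qquad |E_{\beta,b}(\mathrm i\omega)|^2=\frac1{1+(b/\omega)^{2\beta}}. \tag{3.2}$$
Let $E_\beta:=E_{\beta,a_\beta}$. Fix an integer $q\ge3$. For $j\ge q$, let $w_j$ be the kernel with error function
$$\Big(\frac{s}{s+q^{-2}}\Big)^{q}E_j(s).$$
It is a finite sum of polynomials times decaying exponentials, obtained by partial fractions.

For $j,k\ge q$, use $w_j$ for the estimator and $w_k$ for the one-sided bootstrap DGP. The center of the prepivoted interval is
$$T_{jk}:=\int w_{jk}\,dY,\qquad w_{jk}:=w_j+w_k-w_j*w_k .$$
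Our estimator is
$$\hat\theta:=\inf_{j\ge q}\ \sup_{k\ge q}\ T_{jk},$$
with $\hat\theta:=0$ if this is infinite. Since $T_{jk}=T_{kj}$, every row of the array shares an entry with row $j$. Hence, for every $j$,
$$\inf_{k}T_{jk}\le\inf_{j'}\sup_kT_{j'k}\le\sup_kT_{jk}. \tag{3.3}$$

If $g$ is smooth of order $j$, then by (2.4) all entries of row $j$ have small bias, and by (3.3) we need not know which row this is. The remaining danger is that the row contains infinitely many noise terms. They turn out to be almost the same random variable. Indeed, $E_k(s)$ converges to $e^{-1/s}$, so for large $q$ all the kernels $w_{jk}$ are close in $L^2$ to the kernel $w_*$ with error function $e^{-2/s}$. Explicitly, $w_*(x)=\sqrt{2/x}\,J_1(2\sqrt{2x})$, where $J_1$ is the Bessel function.

**Theorem 3.3.** *Let $\xi:=\int w_*\,dW\sim N(0,2)$. For every $\delta>0$ there are $q\ge3$ and $c\in(0,1]$ such that*
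$$\mathbb P_g\big(|\hat\theta-\theta-\xi|>2\delta\big)\le\delta\qquad\text{for all }g\in\bigcup_{\beta=1}^\infty\mathcal F_\beta(cR_\beta). \tag{3.4}$$
*Given $\epsilon>0$, take $\delta$ so small that*
$$\delta+\Phi\big(-z-(\epsilon z-4\delta)/\sqrt2\big)\le\alpha/2. \tag{3.5}$$
*Then the interval $\hat\theta\pm(\sqrt2+\epsilon)z$ is honest over the union in (3.4).*

The constant $c$ does not depend on $\beta$. Note also that (3.4) is a distributional approximation, so the coverage is close to $1-\alpha$ throughout the union when $\epsilon$ and $\delta$ are small.

**Remark 3.3.** Unbounded orders matter as soon as $g$ is very smooth. In the units of (2.1), the interval is honest over $\bigcup_\beta\mathcal F_\beta(cR_\beta\nu h^{-\beta})$. Suppose that $|g^{(\beta)}|\le C\beta!\,\rho^{-\beta}$ for all $\beta$. Take $\beta=\lceil\log n\rceil$ and $h=\rho/(e\beta^2)$. Then $g$ belongs to this union for large $n$, and the length is of order $n^{-1/2}\log n$. The same procedure with $h$ of order $n^{-1/5}$ serves functions with a bounded second derivative.

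### 3.4 Efficiency considerations

The variance of $\xi$ is twice the limiting variance available to a researcher who knows a high order. The next result shows that this doubling cannot be avoided by any method.

**Theorem 3.4.** *In the boundary case:*

*(i) $\Pi(\mathcal P)\ge\sqrt2$ for every infinite $\mathcal P\subset\mathbb N$;*

*(ii) for every $\epsilon>0$, with $c$ as in Theorem 3.3, $\Pi(\mathbb N_m)\le(\sqrt2+\epsilon)\,c^{-1/(2m+1)}$ for all $m\ge1$.*

*In particular, $\Pi(\mathbb N)<\infty$ and $\Pi(\mathbb N_m)\to\sqrt2$ as $m\to\infty$.*

Table 1 collects the results.

**Table 1: The price, in length, of not choosing the order**

| Orders | Interior, linear | Boundary, linear | Boundary, any interval |
|---|---|---|---|
| $\{1,\dots,p\}$, $p\to\infty$ | bounded | $\sim(e^{-1}\log p)^{1/2}$ | bounded |
| $\mathbb N$ | finite | $\infty$ | finite, at least $\sqrt2$ |
| $\mathbb N_m$, $m\to\infty$ | $\to1$ | $\infty$ | $\to\sqrt2$ |

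## 4 The Min–Max Bootstrap in (Sharp) Regression-Discontinuity Designs

We now observe $y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$. The parameter of interest is $\tau:=g(0+)-g(0-)$.

**Assumption 1.** *The pairs $(x_i,\varepsilon_i)$ are i.i.d. with a fixed law. The variable $x_i\in[-1,1]$ has a bounded density $f$, continuous and positive at $0$. Moreover, $\mathbb E(\varepsilon_i|x_i)=0$, $\mathbb E(\varepsilon_i^4|x_i)$ is bounded, and $\mathbb E(\varepsilon_i^2|x_i=x)$ has positive one-sided limits $\sigma_\pm^2$ at $0$.*

**Assumption 2.** *The bandwidth $h=h(n)$ is nonrandom, $h\to0$ and $nh\to\infty$.*

Let $\nu_n^2:=(\sigma_+^2+\sigma_-^2)/(nhf(0))$. Let $\mathcal G_\beta(M)$ be the set of functions whose $(\beta-1)$-th derivative is Lipschitz with constant $M/2$ on each side of the cutoff. Intervals are *asymptotically honest* over a sequence of classes if the worst-case probability of each tail error has upper limit at most $\alpha/2$.

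Fix $p\ge q$, and let $u_i:=x_i/h$ and $N_+:=\#\{i:0\le u_i\le1\}$. For $q\le j,k\le p$, let $\hat\pi_{jk}$ be the least squares polynomial in $u$ of degree $j+k+2q-1$, fitted to these $N_+$ observations. Define
$$T^+_{jk}:=\hat\pi_{jk}(0)+\frac1{N_+}\sum_{i:\,x_i\ge0}w_{jk}(u_i)\{y_i-\hat\pi_{jk}(u_i)\}.$$
The preliminary fit only makes the moment conditions of $w_{jk}$ hold exactly in the sample. Define $N_-$ and $T_{jk}^-$ in the same way from $(-x_i,y_i)$, and let
$$\hat\tau_n:=\min_{q\le j\le p}\ \max_{q\le k\le p}\ (T^+_{jk}-T^-_{jk}),\qquad\hat\nu_n^2:=\frac{\hat\sigma_+^2}{N_+}+\frac{\hat\sigma_-^2}{N_-}.$$
Here $\hat\sigma_\pm^2$ are the mean squared residuals from polynomial fits of degree $p-1$ on the two windows.

**Theorem 4.1.** *Let Assumptions 1–2 hold. Given $\epsilon>0$, take $\delta$, $q$ and $c$ as in Theorem 3.3, with $\delta$ satisfying (3.5). Let $\mathcal G_{\beta,n}:=\mathcal G_\beta(cR_\beta\nu_nh^{-\beta})$.*

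*(i) For every fixed $p\ge q$, the interval $\hat\tau_n\pm(\sqrt2+\epsilon)z\hat\nu_n$ is asymptotically honest over $\bigcup_{\beta\le p}\mathcal G_{\beta,n}$.*

*(ii) Suppose that $\varepsilon_i\sim N(0,\sigma^2)$ independently of $x_i$. Let $\beta\in\mathbb N$ and $0<\lambda<c^{1/(2\beta+1)}$. Then no sequence of intervals of half-length $\lambda z\nu_n$ is asymptotically honest over the single class $\mathcal G_{\beta,n}$.*

Under Gaussian errors, the interval is thus asymptotically within a factor $(\sqrt2+\epsilon)c^{-1/(2\beta+1)}$ of the shortest honest interval for each $\beta\le p$. This factor depends neither on $p$ nor on the design density.

## 5 Conclusion

At a cutoff, linear bias corrections can only redistribute a fixed budget of efficiency among orders of smoothness. Combining bootstrap corrections nonlinearly removes this constraint. The choice of order can then be dropped at a bounded cost, which for high orders amounts to doubling the sample size.

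The results have limits. The researcher still chooses the length. The constant $c$ has not been computed, and the penalty for linear intervals grows slowly, so we do not claim that the min–max interval beats them when only a few low orders are entertained. Its finite-sample behavior has not been studied. Finally, the exact constant $\sqrt2$ is established for equal-tailed intervals of fixed length, and it may differ under other criteria.

## References

Armstrong, T. B., and Kolesár, M. (2018): Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Armstrong, T. B., and Kolesár, M. (2020): Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Beran, R. (1987): Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Bode, H. W. (1945): *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

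Butterworth, S. (1930): On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7, 536–541.

Cai, T. T., and Low, M. G. (2004): Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32, 552–576.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018): On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association* 113, 767–779.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014): Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

Carleman, T. (1926): *Les Fonctions Quasi Analytiques*. Gauthier-Villars.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø., and Zanelli, E. (2026): Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

Devroye, L. (1992): A note on the usefulness of superkernels in density estimation. *Annals of Statistics* 20, 2037–2056.

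Donoho, D. L. (1994): Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Garnett, J. B. (2007): *Bounded Analytic Functions*. Springer.

Gelman, A., and Imbens, G. (2019): Why high-order polynomials should not be used in regression discontinuity designs. *Journal of Business & Economic Statistics* 37, 447–456.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952): *Inequalities*. Cambridge University Press.

Imbens, G., and Wager, S. (2019): Optimized regression discontinuity designs. *Review of Economics and Statistics* 101, 264–278.

Juditsky, A., and Nemirovski, A. (2020): Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9, 423–453.

Low, M. G. (1997): On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Pei, Z., Lee, D. S., Card, D., and Weber, A. (2022): Local polynomial order in regression discontinuity designs. *Journal of Business & Economic Statistics* 40, 1259–1267.

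Politis, D. N., and Romano, J. P. (1999): Multivariate density estimation with general flat-top kernels of infinite order. *Journal of Multivariate Analysis* 68, 1–25.

Stuetzle, W., and Mittal, Y. (1979): Some comments on the asymptotic behavior of robust smoothers. In *Smoothing Techniques for Curve Estimation*, 191–195. Springer.

Yovits, M. C., and Jackson, J. L. (1955): Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4, 193–199.

## Appendix

## A Auxiliary Results

**Lemma A.1.** *Let an interval of half-length $\ell$ be honest at $g$ and $g'$, where $\|g-g'\|<2z$. Then $|g(0)-g'(0)|\le2\ell$.*

*Proof.* Suppose that $g(0)-g'(0)>2\ell$. The event $A:=\{U\ge g(0)\}$ implies $L>g'(0)$. Hence $\mathbb P_g(A)\ge\Phi(z)$ and $\mathbb P_{g'}(A)\le\Phi(-z)$. The Neyman–Pearson lemma gives
$$\mathbb P_g(A)\le\Phi\big(\Phi^{-1}(\mathbb P_{g'}(A))+\|g-g'\|\big)<\Phi(z),$$
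a contradiction. ∎

A *filter of degree $r\ge1$* is a function $E(s)=s^r/Q(s)$ with $|E(\mathrm i\omega)|\le1$, where $Q$ is a real monic polynomial of degree $r$ whose roots have negative real parts. Its kernel $w$ is defined by $E=E_w$. It is real and lies in the space $\mathcal N_Q$ of solutions of $Q(d/dx)u=0$ on $[0,\infty)$, all of which decay exponentially.

The *gain* of the filter is $\gamma(E):=w(0)=\lim_{s\to\infty}s(1-E(s))$. It equals minus the sum of the roots of $Q$. Products of filters are filters, and their gains add.

**Lemma A.2.** *Let $E$ be a filter of degree $r$ with kernel $w$.*

*(a) $\|w\|^2<\gamma(E)$.*

*(b) $\gamma(E)=\frac1{\pi}\int_0^\infty\log|E(\mathrm i\omega)|^{-2}\,d\omega$.*

*(c) For $1\le\beta\le r$, let $P_\beta\in\mathcal N_Q$ have Laplace transform $E(s)/s^\beta$. Then $P_\beta^{(\beta)}=-w$ and $B_\beta(w)=\|P_\beta\|_1$. Also, $\int_0^\infty w(u)u^k\,du=\mathbb I_{\{k=0\}}$ for $0\le k<r$.*

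*Proof.* (a) We have $|1-E|^2=2\,\mathrm{Re}(1-E)-(1-|E|^2)$. On the imaginary axis, the first term is the Fourier transform of the continuous function $w(|x|)$, and it is integrable. Its integral is therefore $2\pi w(0)$. The term $1-|E|^2$ is nonnegative, and positive near $0$. Plancherel's identity gives the claim.

(b) This is the formula of Yovits and Jackson (1955). A root $-u+\mathrm iy$ contributes $\log\{(u^2+(\omega-y)^2)/\omega^2\}$ to $\log|E|^{-2}$. The integral of this term over $[-T,T]$ tends to $2\pi u$, because $\int_{\mathbb R}\log(1+u^2/\omega^2)\,d\omega=2\pi u$ and $\int_{-T}^T\log\{(\omega-y)^2/\omega^2\}\,d\omega\to0$. Sum over the roots and use that $|E(\mathrm i\omega)|$ is even.

(c) Expanding $E(s)/s^\beta$ at infinity gives $P_\beta^{(k)}(0)=0$ for $k<\beta-1$ and $P_\beta^{(\beta-1)}(0)=1$. Hence $P_\beta^{(\beta)}$ has transform $E-1$, that is, $P_\beta^{(\beta)}=-w$. Integration by parts gives
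$$g(0)-\int wg=(-1)^\beta\int P_\beta\,g^{(\beta)}\qquad\text{for }g\in\mathcal F_\beta(1).$$
Taking the supremum gives $B_\beta(w)$. Taking $\beta=r$ and $g(u)=u^k$ gives the moments. ∎

**Lemma A.3.** *(a) The Butterworth filter $E_{\beta,b}$ has gain $b/a_\beta$ and satisfies $|E_{\beta,b}(\mathrm i\omega)|\le\min(1,|\omega|/b)^\beta$.*

*(b) If $F$ is a finite product of Butterworth filters with gain $\gamma$, then for $\omega\neq0$,*
$$|F'(\mathrm i\omega)|\le|F(\mathrm i\omega)|\,\big(\pi\gamma|\omega|^{-2}+\pi^2\gamma^2|\omega|^{-3}\big).$$

*(c) $\int_{\mathbb R}|E_k(\mathrm i\omega)-e^{-1/(\mathrm i\omega)}|^2\,d\omega\le Ck^{-1/2}$, with an absolute constant $C$.*

*Proof.* The poles $p_l$ of $E_{\beta,b}$ satisfy $|p_l|=b$, $-\mathrm{Re}\,p_l\ge ba_\beta\ge b/\beta$ and $-\sum_lp_l=b/a_\beta$. Together with (3.2), this gives (a).

(b) Consider one factor, with gain $v$, so that $\beta b\le\pi v/2$. Its logarithmic derivative at $s=\mathrm i\omega$ has modulus at most $\sum_lb/(|\omega|\,|\mathrm i\omega-p_l|)$. For $|\omega|\ge2b$ this is at most $2\beta b/\omega^2\le\pi v/\omega^2$. For $|\omega|<2b$ it is at most $\beta^2/|\omega|\le4\beta^2b^2/|\omega|^3\le\pi^2v^2/|\omega|^3$. Sum over the factors.

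(c) Here $\sum_lp_l=-1$. For $s=\mathrm i\omega$ with $|\omega|\ge2a_k$,
$$\Big|-\sum_l\log(1-p_l/s)+\frac1s\Big|\le\sum_l|p_l/s|^2=\frac{ka_k^2}{\omega^2}.$$
The exponential is 1-Lipschitz on the closed left half-plane, so $|E_k(s)-e^{-1/s}|\le ka_k^2/\omega^2$ for these $\omega$. The difference never exceeds $2$. Hence, for all $\omega\ne0$, it is at most $\min(2,8ka_k^2/\omega^2)\le\min(2,20/(k\omega^2))$. Square and integrate. ∎

We shall use the following consequence of the Cauchy–Schwarz inequality with weight $1+x^2$ and of Plancherel's identity. If $P$ has Fourier transform $\hat P$, then
$$\|P\|_1\le\|\hat P\|+\|\hat P'\|. \tag{A.1}$$

**Lemma A.4.** *Let $F$ be a finite product of Butterworth filters with gain $\gamma$. Suppose that $|F(\mathrm i\omega)|\le\min(1,|\omega|/b)^\beta$ for some $b>0$ and $\beta\in\mathbb N$. For $A>0$, the kernel $w$ of $(s/(s+A))^3F(s)$ satisfies*
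$$B_\beta(w)\le2\Big(1+\frac{\beta+3}{A}+\frac{\pi\gamma}{A^2}+\frac{\pi^2\gamma^2}{A^3}\Big)\,b^{1/2-\beta}.$$

*Proof.* The hypothesis implies that $F$ has degree at least $\beta$. Let $D(s):=(s/(s+A))^3$. On the imaginary axis, $|D'/D|\le3/|\omega|$, and $|D|\,|\omega|^{-k}\le A^{-k}$ for $k=0,\dots,3$.

The function $\hat P_\beta=DF/(\mathrm i\omega)^\beta$ satisfies $|\hat P_\beta|\le|D|\max(b,|\omega|)^{-\beta}$. By Lemma A.3(b),
$$|\hat P_\beta'|\le|\hat P_\beta|\Big(\frac{\beta+3}{|\omega|}+\frac{\pi\gamma}{\omega^2}+\frac{\pi^2\gamma^2}{|\omega|^3}\Big).$$
The $L^2$ norm of $\max(b,|\omega|)^{-\beta}$ is at most $2b^{1/2-\beta}$. Apply (A.1) and Lemma A.2(c). ∎

**Lemma A.5.** *Let $\mathcal J$ be $\{1\}$ or a finite nonempty subset of $\mathbb N_2$, and let $b_\beta>0$ for $\beta\in\mathcal J$. Put*
$$S(\omega):=\sum_{\beta\in\mathcal J}(b_\beta/\omega)^{2\beta},\qquad\gamma:=\frac1\pi\int_0^\infty\log(1+S(\omega))\,d\omega .$$
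*There are functions $g_\beta\in\mathcal F_\beta(b_\beta^{\beta+1})$ on $[0,\infty)$ whose sum $w$ satisfies $w(0)=\gamma$ and $\|w\|^2<\gamma$. If $\mathcal J=\{\beta\}$, then $\gamma=b_\beta/a_\beta$.*

*Proof.* Let $r:=\max\mathcal J$. The polynomial $\omega^{2r}(1+S(\omega))$ is even, monic and positive. It therefore equals $Q(\mathrm i\omega)Q(-\mathrm i\omega)$ for a real monic $Q$ with roots in the open left half-plane. Thus $E:=s^r/Q$ is a filter with $|E|^{-2}=1+S$. By Lemma A.2, its kernel $w$ satisfies $w(0)=\gamma$ and $\|w\|^2<\gamma$. For a single order, $E=E_{\beta,b_\beta}$, which gives the last claim.

Since $Q(0)\ne0$, differentiation has an inverse $I$ on $\mathcal N_Q$. Apply $(-1)^rI^{2r}$ to the equation $Q(-d/dx)Q(d/dx)w=0$. This gives
$$w=\sum_{\beta\in\mathcal J}g_\beta,\qquad g_\beta:=(-1)^{\beta+1}b_\beta^{2\beta}I^{2\beta}w .$$
By Lemma A.2(c), $I^\beta w=-P_\beta$, so $|g_\beta^{(\beta)}|=b_\beta^{2\beta}|P_\beta|$. For $\beta\ge2$, Fourier inversion gives
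$$\sup|P_\beta|\le\frac1\pi\int_0^\infty\max(b_\beta,\omega)^{-\beta}\,d\omega\le b_\beta^{1-\beta}.$$
For $\mathcal J=\{1\}$ we have $P_1(x)=e^{-b_1x}$, and the same bound holds. ∎

**Lemma A.6.** *Let $w\in L^1\cap L^2[0,\infty)$ and $u(\omega):=-\log|E_w(\mathrm i\omega)|$. Then*
$$\int_0^\infty\big(u(\omega)-\tfrac12\big)_+\,d\omega\le\frac\pi2\|w\|^2 .$$

*Proof.* Let $E:=E_w$ and $V:=1-E$. Both are bounded and analytic on the right half-plane. Let $p_y(\omega):=y/\{\pi(y^2+\omega^2)\}$ for $y>0$. Poisson's formula and the Poisson–Jensen inequality for bounded analytic functions (Garnett, 2007, Chapters I–II) state that
$$\int\mathrm{Re}\,V(\mathrm i\omega)\,p_y\,d\omega=V(y),\qquad\int\log|E(\mathrm i\omega)|\,p_y\,d\omega\ge\log|E(y)| .$$
On the imaginary axis let
$$\psi:=|E|^2-1-\log|E|^2=|V|^2-2\,\mathrm{Re}\,V-2\log|E|\ \ge0 .$$
For large $y$ we have $|V(y)|\le1/2$, and so
$$\int\psi\,p_y\le\int|V|^2p_y-2V(y)-2\log(1-V(y))\le\int|V|^2p_y+2V(y)^2 .$$
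For any $\eta>0$, the Cauchy–Schwarz inequality gives $\sqrt{2y}\,|V(y)|\le\|w\mathbb I_{[0,\eta]}\|+e^{-y\eta}\|w\|$. Hence $yV(y)^2\to0$.

Multiply the last display by $y/2$ and let $y\to\infty$. Since $yp_y/2\uparrow1/(2\pi)$, we obtain $\frac1{2\pi}\int_{\mathbb R}\psi\le\|w\|^2$. Finally, $\psi=e^{-2u}-1+2u\ge(2u-1)_+$, and $u$ is even. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 3.1

Lemma A.5 with $\mathcal J=\{\beta\}$ and $b_\beta=a_\beta$ gives $w\in\mathcal F_\beta(a_\beta^{\beta+1})$ with $w(0)=1$ and $\|w\|<1$. For $t\in(z,z/\|w\|)$, apply Lemma A.1 to $\pm tw$. It shows that no interval of half-length $z$ is honest over $\mathcal F_\beta(ta_\beta^{\beta+1})$. Letting $t\downarrow z$ gives $M_\beta\le R_\beta$.

For the lower bound, choose $v'\in(v,1)$ and $A>0$ with $v'+3A<1$. Let $w$ be the kernel of $(s/(s+A))^3E_{\beta,v'a_\beta}(s)$. By Lemma A.2(a), $\|w\|^2<v'+3A$. By Lemma A.4,
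$$B_\beta(w)\le C\beta(v'a_\beta)^{-\beta}\le C(va_\beta)^{-\beta},$$
with constants independent of $\beta$. By (2.3), $M_\beta\ge z(1-\sqrt{v'+3A})/B_\beta(w)$. ∎

### B.2 Proof of Proposition 3.2

For $b>\pi$, let $g(x):=\sin(bx)/(\pi x)$. Then $g(0)=\|g\|^2=b/\pi$ and $|g^{(\beta)}|\le b^{\beta+1}/\pi$. Choose $t<z$ with $t\|g\|<z<tg(0)$. Lemma A.1 applied to $\pm tg$ gives $M_\beta\le zb^{\beta+1}/\pi$. Letting $b\downarrow\pi$ gives $M_\beta\le z\pi^\beta$.

Now take any $0<b<b'$. Let $w$ have a smooth even Fourier transform $\hat w$, with values in $[0,1]$, equal to $1$ on $[-b,b]$ and to $0$ outside $[-b',b']$. Then $\|w\|^2\le b'/\pi$.

Let $P$ have transform $(1-\hat w)/(\mathrm i\omega)^\beta$. This function and all its derivatives are square integrable, so $P$ is integrable against every polynomial. As a distribution, $P^{(\beta)}$ is the unit mass at $0$ minus $w$. Hence
$$g(0)-\int wg=(-1)^\beta\int Pg^{(\beta)}$$
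for smooth $g$ with compact support. By truncation and mollification, the same holds for $g\in\mathcal F_\beta(1)$. By (A.1), $B_\beta(w)\le C\beta b^{-\beta}$, where $C$ depends only on $w$.

Taking $b'<\pi$ in (2.3) shows that $M_\beta>0$. Taking $b>\pi$ shows that
$$\Pi_{\rm lin}(\mathbb N_q)\le\sqrt{b'/\pi}+C\sup_{\beta\ge q}\beta(\pi/b)^\beta .$$
This is finite for $q=1$. Let $q\to\infty$ and then $b'\downarrow\pi$, and recall that every price is at least $1$. ∎

### B.3 Proof of Theorem 3.1

We may assume that some $B_\beta(w)$ is finite, so that $w\in L^1$. Apply the definition of $B_\beta$ to $g(x)=\cos(\omega x+\varphi)$ and maximize over $\varphi$. This gives $|E_w(\mathrm i\omega)|\le B_\beta(w)|\omega|^\beta$. Since $E_w(\mathrm i\omega)\to1$ as $\omega\to\infty$, each $B_\beta(w)$ is positive. In the notation of Lemma A.6, we obtain
$$u(\omega)-\tfrac12\ge\beta\log(r_\beta/\omega)\qquad\text{for all }\omega>0\text{ and all }\beta\text{ with }r_\beta>0. \tag{B.1}$$

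We prove (3.1) first. Fix $p$ with $r_p>0$, and let
$$U(\omega):=\max_{\beta\le p}\ \beta\{\log(r_\beta/\omega)\}_+ .$$
As a function of $\log(1/\omega)$, $U$ is convex and piecewise linear, with integer slopes increasing from $0$ to $p$. It vanishes for large $\omega$. Hence
$$U(\omega)=\sum_{k=1}^p\{\log(t_k/\omega)\}_+\qquad\text{for some }t_1\ge\dots\ge t_p>0 .$$
By (B.1) and Lemma A.6, $\sum_kt_k=\int_0^\infty U\le\frac\pi2\|w\|^2$.

Evaluating $U$ at $\omega=t_\beta$ gives $\sum_{k\le\beta}\log(t_k/t_\beta)\ge\beta\log(r_\beta/t_\beta)$. Thus $r_\beta\le(t_1\cdots t_\beta)^{1/\beta}$. Carleman's inequality (Hardy et al., 1952, Theorem 334) states that
$$\sum_\beta(t_1\cdots t_\beta)^{1/\beta}\le e\sum_kt_k$$
for nonnegative $t_k$. Since $p$ was arbitrary, (3.1) follows. Sharpness of the constant is shown at the end of Section B.4.

For (i), (B.1) gives
$$\beta r_\beta=\int_0^{r_\beta}\beta\log(r_\beta/\omega)\,d\omega\le\int_0^{r_\beta}\big(u-\tfrac12\big)_+\,d\omega .$$
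By Lemma A.6, the right side is at most $\frac\pi2\|w\|^2$. It tends to zero because the integrand is integrable and, by (3.1), $r_\beta\to0$. ∎

### B.4 Proof of Theorem 3.2

*Lower bounds.* Let a linear interval of half-length $\lambda z$ be honest over $\bigcup_{\beta\in\mathcal P}\mathcal F_\beta(M_\beta)$. By (2.3),
$$\|w\|\le\lambda\qquad\text{and}\qquad r_\beta\ge\big(M_\beta/(\sqrt e\,\lambda z)\big)^{1/\beta}\quad\text{for }\beta\in\mathcal P.$$
If $\mathcal P$ is infinite, Proposition 3.1 gives $\limsup\beta r_\beta\ge\pi/2$. This contradicts Theorem 3.1(i).

If $\mathcal P=\{1,\dots,p\}$, we may assume that $\lambda\le\log p$. Then $\beta r_\beta\ge\pi/2-o(1)$ uniformly over $\log p\le\beta\le p$. By (3.1),
$$\frac{\pi e}{2}\lambda^2\ge\Big(\frac\pi2-o(1)\Big)\log p .$$

*Upper bound.* Fix $m\in\mathbb N$ and $\rho>1$, and let $b:=\rho\pi/(2em)$. Define
$$F_0:=\prod_{l=1}^{\lceil p/m\rceil}E_{m,b/l},\qquad\text{so that}\qquad\gamma(F_0)\le\frac b{a_m}(1+\log p).$$
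Let $t_k:=b/\lceil k/m\rceil\ge bm/(k+m)$. By Lemma A.3(a), for $\beta\le p$,
$$|F_0(\mathrm i\omega)|\le\min\big\{1,\ |\omega|^\beta/(t_1\cdots t_\beta)\big\}.$$
By Stirling's formula, $\liminf_\beta\beta(t_1\cdots t_\beta)^{1/\beta}\ge bme=\rho\pi/2$. Hence there is $\beta_0$, independent of $p$, such that $(t_1\cdots t_\beta)^{1/\beta}\ge\rho^{1/2}a_\beta$ for $\beta\ge\beta_0$.

Put $A:=(\log p)^{2/3}$, $\kappa:=\lceil\log\log p\rceil$ and $F:=(s/(s+A))^\kappa F_0$. Note that $s/(s+A)=E_{1,A}$. Let $w$ be the kernel of $(s/(s+A))^3F$. By Lemma A.2(a),
$$\|w\|^2\le(\kappa+3)A+\gamma(F_0)\le(b/a_m+o(1))\log p .$$
Since $\gamma(F)=O(A^{3/2})$, the bracket in Lemma A.4 is at most $C\beta$, uniformly in large $p$. Apply that lemma with corner frequency $A$ for $\beta\le\kappa$, and with $\rho^{1/2}a_\beta$ for $\kappa<\beta\le p$. For large $p$ we obtain
$$R_\beta B_\beta(w)\le\begin{cases}C\beta A^{1/2-\beta},&\beta\le\kappa,\\ C\beta\rho^{-\beta/2},&\kappa<\beta\le p.\end{cases}$$
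Hence $\max_{\beta\le p}R_\beta B_\beta(w)\to0$. Since $M_\beta\le R_\beta$, (2.3) gives
$$\Pi_{\rm lin}(\{1,\dots,p\})^2\le(b/a_m+o(1))\log p .$$
Finally, $b/a_m\to1/e$ as $m\to\infty$ and $\rho\downarrow1$.

*Sharpness of (3.1).* For large $p$, these kernels have $B_\beta(w)\le1/R_\beta$ for all $\beta\le p$. Since $\beta R_\beta^{1/\beta}\to\pi/2$, we get $\sum_\beta r_\beta\ge(\pi/2-o(1))\log p$. The ratio $\sum_\beta r_\beta/\|w\|^2$ therefore comes arbitrarily close to $\pi e/2$. ∎

### B.5 Proof of Theorem 3.3

Let $\eta:=q^{-2}$ and $D:=(s/(s+\eta))^{2q}$. By (2.4), $w_{jk}$ has error function $DE_jE_k$.

*Noise.* Let $\xi_{jk}:=\int w_{jk}\,dW$. By Lemma A.3(c), $w_{jk}$ converges in $L^2$ as $k\to\infty$ to a kernel $w_{j\infty}$ with error function $DE_je^{-1/s}$, and
$$\|w_{jk}-w_{j\infty}\|^2\le Ck^{-1/2}.$$
In the same way, $w_*$ is the $L^2$ limit of the kernels of $E_k^2$. Its squared norm is
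$$\frac1{2\pi}\int_{\mathbb R}2\{1-\cos(2/\omega)\}\,d\omega=2 .$$

The filter $D$ has gain $2/q$, so $\frac1{2\pi}\int|1-D|^2<2/q$ by Lemma A.2(a). On the imaginary axis,
$$|DE_je^{-1/s}-e^{-2/s}|\le|1-D|+|E_j-e^{-1/s}| .$$
Hence $\|w_{j\infty}-w_*\|^2\le Cq^{-1/2}$ for $j\ge q$. The constants are absolute. Gaussian tail bounds and a union bound now give, for every $j\ge q$,
$$\mathbb P\Big(\sup_{k\ge q}|\xi_{jk}-\xi|>\delta\Big)\le2e^{-\delta^2\sqrt q/C}+2\sum_{k\ge q}e^{-\delta^2\sqrt k/C}. \tag{B.2}$$
Fix $q\ge3$ such that the right side is at most $\delta$.

*Bias.* For $\beta\in\mathbb N$, let $j(\beta):=\max(\beta,q)$. Apply Lemma A.4 with $A=\eta$ and
$$F=(s/(s+\eta))^{2q-3}E_{j(\beta)}E_k,$$
whose gain is at most $3$.

If $\beta\ge q$, we may take $b=a_\beta$. This gives $R_\beta B_\beta(w_{\beta k})\le C_q\beta a_\beta^{3/2}$, which is bounded in $\beta$. If $\beta<q$, we may take $b=\eta$, because $2q-3\ge\beta$. This gives a bound depending on $q$ only. Neither bound depends on $k$. Hence there is $c\in(0,1]$ such that
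$$cR_\beta B_\beta(w_{j(\beta)k})\le\delta\qquad\text{for all }\beta\ge1\text{ and }k\ge q. \tag{B.3}$$

*Conclusion.* Let $g\in\mathcal F_\beta(cR_\beta)$ and $j=j(\beta)$. By (B.2) and (B.3), with probability at least $1-\delta$, all the $T_{jk}$ with $k\ge q$ lie within $2\delta$ of $\theta+\xi$. By (3.3), so does $\hat\theta$. This proves (3.4).

Each tail error of the interval then has probability at most $\delta+\mathbb P(\xi>(\sqrt2+\epsilon)z-2\delta)$. By (3.5), this is at most $\alpha/2$. ∎

### B.6 Proof of Theorem 3.4

Since $M_\beta\le R_\beta$, part (ii) follows from Theorem 3.3 and (2.2) with $t=c^{-1/(2m+1)}$.

For (i), fix $v\in(0,1)$, and let $b_\beta:=va_\beta$ and $S_\beta(\omega):=(b_\beta/\omega)^{2\beta}$. Apply Proposition 3.1 with some $v'\in(v,1)$. It yields $j\in\mathcal P$, $j\ge2$, such that
$$2zv^{-1/2}\,b_\beta^{\beta+1}\le M_\beta\qquad\text{for all }\beta\ge j. \tag{B.4}$$

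Take $k\in\mathcal P$ with $k>j$. Apply Lemma A.5 with $\mathcal J=\{j,k\}$ to obtain $g_j$, $g_k$ and $\gamma=\gamma_k$. By the last claim of that lemma, $\frac1\pi\int_0^\infty\log(1+S_\beta)=v$ for every $\beta$. In particular, $\gamma_k\ge v$.

Let $t:=2z/\sqrt{\gamma_k}$. By (B.4), $tg_j\in\mathcal F_j(M_j)$ and $-tg_k\in\mathcal F_k(M_k)$. The difference of these functions has norm less than $2z$, and its value at $0$ is $2z\sqrt{\gamma_k}$. Lemma A.1 gives $\Pi(\mathcal P)\ge\sqrt{\gamma_k}$.

Now let $k\to\infty$ in $\mathcal P$, so that $b_k\to0$. We have
$$\gamma_k\ge\frac1\pi\int_0^{2b_k}\log(1+S_k)+\frac1\pi\int_{2b_k}^\infty\log(1+S_j).$$
The first term is at least $v-\frac1\pi\int_{2b_k}^\infty S_k\ge v-b_k$. The second tends to $v$. Hence $\Pi(\mathcal P)\ge\sqrt{2v}$. Let $v\uparrow1$. ∎

### B.7 Proof of Theorem 4.1

Unless stated otherwise, sums run over observations with $x_i\ge0$. The left side is treated in the same way. Let $\phi$ be measurable with $|\phi(u)|\le Ce^{-u/C}$. Computing the mean and the variance under Assumptions 1–2 gives
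$$\frac1{nhf(0)}\sum_i\phi(u_i)\to\int_0^\infty\phi\quad\text{in mean square}. \tag{B.5}$$
In particular, $N_+/(nhf(0))\to_p1$.

*Part (i): weights.* Fix $j$ and $k$. Let $w:=w_{jk}$, which is the kernel of a filter of degree $r:=j+k+2q$. Write the $l$-th coefficient of $\hat\pi_{jk}$ as $\sum_i\lambda_{li}y_i$. By (B.5), the normalized Gram matrix of the fit converges to the Hilbert matrix, which is invertible. Hence $\max_i|\lambda_{li}|=O_p(1/(nh))$.

We have $T_{jk}^+=\sum_id_iy_i$, where
$$d_i=\frac{w(u_i)}{N_+}+\sum_{l<r}\Big(\mathbb I_{\{l=0\}}-\frac1{N_+}\sum_{i'}w(u_{i'})u_{i'}^l\Big)\lambda_{li}.$$
By (B.5) and Lemma A.2(c), the second term is $o_p(1/(nh))$ uniformly in $i$. It vanishes when $u_i>1$.

*Part (i): bias.* The weights reproduce polynomials of degree less than $r$ exactly. Let $\beta\le r$ and $g\in\mathcal G_\beta(M)$. Taylor's formula with integral remainder gives
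$$\Big|\sum_id_ig(x_i)-g(0+)\Big|\le\frac{Mh^\beta}{2}\int_0^\infty\Big|\sum_id_i\frac{(u_i-t)_+^{\beta-1}}{(\beta-1)!}\Big|\,dt,$$
where $(u-t)_+^0:=\mathbb I_{\{u>t\}}$. The second term of $d_i$ contributes $o_p(1)$ to the integral.

For the first term, apply (B.5) to $\phi_t(u):=w(u)(u-t)_+^{\beta-1}/(\beta-1)!$, whose integral is $\pm P_\beta(t)$. The mean absolute error in (B.5) tends to zero for each $t$ and is at most $Ce^{-t/C}$. By dominated convergence, the integral above converges in probability to $\|P_\beta\|_1=B_\beta(w)$.

Add the two sides and use (B.3). With probability tending to one, the conditional bias of $T^+_{j(\beta)k}-T^-_{j(\beta)k}$ is at most $2\delta\nu_n$ in absolute value, for all $\beta\le p$, $q\le k\le p$ and $g\in\mathcal G_{\beta,n}$.

*Part (i): noise.* The noise terms do not depend on $g$. The second term of $d_i$ contributes a conditional variance of $o_p(\nu_n^2)$. By Lyapunov's theorem, the finitely many noise terms of $T^+_{jk}-T^-_{jk}$, divided by $\nu_n$, converge jointly in distribution to $(\xi_{jk})$.

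On each window, every $g\in\bigcup_{\beta\le p}\mathcal G_{\beta,n}$ is uniformly within $C\nu_n\to0$ of a polynomial of degree less than $p$. Hence $\hat\nu_n/\nu_n\to_p1$ uniformly over this union.

Let $\chi:=(\sqrt2+\epsilon)z$. The bounds (3.3) also hold for the finite array. The worst-case probability of each tail error therefore has upper limit at most
$$\max_{q\le j\le p}\mathbb P\Big(\max_{q\le k\le p}\xi_{jk}\ge\chi-3\delta\Big)\le\delta+\mathbb P(\xi\ge\chi-4\delta)\le\alpha/2,$$
by (B.2) and (3.5).

*Part (ii).* Let $w$ be the function in the first paragraph of Section B.1. Choose $t\in(z,z/\|w\|)$ with $t\lambda^{2\beta+1}\le cz$, and let
$$g_n(x):=\tfrac12\,t\lambda\nu_n\,\mathrm{sgn}(x)\,w(\lambda^2|x|/h).$$
Then $\pm g_n\in\mathcal G_{\beta,n}$, and their jumps differ by $2t\lambda\nu_n>2\lambda z\nu_n$.

Given the design, the two models are Gaussian shifts at distance $\Delta_n:=\{\sum_{i=1}^n4g_n(x_i)^2/\sigma^2\}^{1/2}$. By (B.5), $\Delta_n\to_p2t\|w\|$. Fix $\Delta$ with $2t\|w\|<\Delta<2z$. The map $u\mapsto\Phi(\Phi^{-1}(u)+\Delta)$ is concave. The conditional Neyman–Pearson bound and Jensen's inequality therefore give, uniformly over events $A$,
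$$\mathbb P_{g_n}(A)\le\Phi\big(\Phi^{-1}(\mathbb P_{-g_n}(A))+\Delta\big)+o(1).$$
As in the proof of Lemma A.1, asymptotic honesty would imply $\Phi(z)\le\Phi(\Delta-z)$, which is false. ∎
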